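\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\An}{\mathrm{An}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sto}{\mathrel{{\ast}\!\!\rightarrow}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!{\ast}}}

\begin{document}

\title{The Shape and Complexity of Causal Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must be shown to convince someone that $x$ causes $y$? \citet{BS} prove that in ``simple'' worlds the cheapest persuasive model links $x$ and $y$ directly, and they leave open how hard it is to find. We describe the optimal proposal in every world. It never needs more than one mediating variable, this bound is attained, and a false claim is always made through a direct link. In simple worlds the proposal needs no mediator, and it can be computed in polynomial time by minimum cuts. In general, deciding whether persuasion is possible is NP-complete. Even for a true claim in a fully identified world with $n$ variables, the smallest disclosure is NP-hard to approximate within a factor $n^{1-\varepsilon}$.

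\medskip
\noindent\textbf{JEL-codes}: D83, C63

\medskip
\noindent\textbf{Keywords}: causal persuasion, selective disclosure, ancestral graphs, computational complexity
\end{abstract}

\section{Introduction}

An agency tells its client that advertising lifts sales. A ministry tells voters that a training program creates jobs. A careful listener answers both in the same way: the data might fit some other explanation. The speaker must then bring in further variables until the other explanations are gone. Should these variables trace the mechanism from cause to effect? And can a speaker who understands the world perfectly work out which ones to bring?

\citet{BS}, henceforth BS, give these questions a precise form. A sender knows the true causal graph and discloses some of its variables. A sophisticated receiver accepts that $x$ causes $y$ if some causal model fits the disclosed data and all models that fit agree with the claim. The sender wants to disclose as little as possible. The central structural result of BS, their Theorem~2, concerns \emph{simple} worlds, where the two parents in every collider are uncorrelated. It says that $x$ and $y$ are then adjacent in the optimal proposal. It does not cover other worlds or identify the optimal disclosure, and BS list the complexity of finding that disclosure as open.

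We strengthen this theorem and answer the open question.

First, we remove the assumption of simplicity (Theorem~\ref{thm:shape}). In any world, an optimal disclosure supports a model of one of three types. In two of them nothing mediates between $x$ and $y$, and in the third exactly one variable does. Moreover, the adjacency found by BS holds in every world whenever the claim is false.

Second, we solve the sender's problem in simple worlds (Theorem~\ref{thm:simple}). The third type disappears, which is more than adjacency of $x$ and $y$. Every optimal disclosure belongs to one of two explicit families, and we can optimize over both in polynomial time. For true claims we also obtain a necessary and sufficient condition for persuasion (Proposition~\ref{prop:true}).

Third, we show that no such solution exists for general worlds unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). It is NP-complete to decide whether the sender can persuade at all. When full disclosure is known to work, no efficient method can guarantee to do much better than full disclosure.

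\medskip

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:example} gives an example. Section~\ref{sec:model} recalls the model. The results are in Sections~\ref{sec:optimal} and~\ref{sec:hard}, and Section~\ref{sec:discussion} comments on their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}

\paragraph{Persuasion with models.}
Causal graphs serve as subjective models in \citet{Spiegler}, and \citet{SS} and \citet{ESW} study what a strategically chosen model can make a listener believe. \citet{DX} study the complexity of Bayesian persuasion. Our setting is that of BS, and we use three of their ideas. These are deleting the last mediator and then lifting models back, ordering the ancestors of a variable in a simple world, and applying the loyal equivalent graphs of \citet{ZS}. Their ``peel trace'' lemma already shows, without simplicity, that an optimal model in which $x$ and $y$ are not adjacent contains a chordless four-cycle. Theorem~\ref{thm:shape} controls all descendants of $x$, whether or not $x$ and $y$ are adjacent.

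\paragraph{Identifying causal relations.}
For a fixed set of variables, \citet{Meek} and \citet{AMP} characterize the links that the data orient. \citet{Fang}, building on \citet{Roum}, characterize when $x$ is an ancestor of $y$ in every consistent model, and \citet{CH} infer causal relations from minimal conditional independences. The three patterns in Theorem~\ref{thm:shape} are familiar from this work as sufficient conditions. Our point is that a sender who chooses the variables needs no others.

\paragraph{Optimization on causal graphs.}
Smallest separating sets can be found by network flows \citep{AdC,TPP}. That does not solve the sender's problem, since the disclosed variables may admit no consistent model. Hardness is known for intervention design \citep{Lindgren,Akbari} and for orienting ancestral graphs under background knowledge \citep{WZ}. In those problems the observed variables are given. Our reductions borrow the layered encoding of a formula that \citet{GMO} use for paths with forbidden pairs.

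\section{Illustrative example}\label{sec:example}

An agency wants to convince a retailer that advertising $x$ raises sales $y$. In Figure~\ref{fig:example}(a) this is true. Market size $c$ affects both variables, and advertising works through brand awareness $v$. If the agency withholds $c$ or $v$, the data show no conditional independence and every causal order fits. If it discloses both, the retailer sees that $c$ and $v$ are independent given $x$ but dependent given $x$ and $y$. Both must therefore cause $y$, and at least one must be caused by $x$. The retailer is persuaded, although no model that fits links $x$ to $y$ directly. So the conclusion of BS can fail in a world that is not simple.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,var/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node[var] (x) at (0,0) {$x$};
\node[var] (v) at (1.5,0) {$v$};
\node[var] (y) at (3,0) {$y$};
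\node[var] (c) at (1.5,1.2) {$c$};
\draw[->] (c)--(x); \draw[->] (c)--(y); \draw[->] (x)--(v); \draw[->] (v)--(y);
\node at (1.5,-0.9) {(a) a true claim};
\node[var] (X) at (6,0) {$x$};
\node[var,dashed] (K) at (7.3,0) {$k$};
\node[var] (Y) at (8.6,0) {$y$};
\node[var] (S) at (6,1.2) {$s$};
\node[var,dashed] (H) at (8.6,1.2) {$h$};
\node[var] (Z) at (10,1.2) {$z$};
\draw[->] (K)--(X); \draw[->] (K)--(Y); \draw[->] (S)--(X);
\draw[->] (S)--(H); \draw[->] (H)--(Y); \draw[->] (H)--(Z);
\node at (8,-0.9) {(b) a false claim};
\end{tikzpicture}
\caption{Two true models. The agency withholds the dashed variables.}\label{fig:example}
\end{figure}

In Figure~\ref{fig:example}(b), which is simple, advertising does nothing. It responds to local income $s$ and the season $k$. Sales depend on the season and on foot traffic $h$, which also drives parking revenue $z$. Let the agency disclose $\{s,x,y,z\}$. Advertising and parking revenue are independent given income, and no other pair can be made independent. Every model that fits then contains $x\to y\leftarrow z$, so the retailer is persuaded again. Here the decisive variable causes neither advertising nor sales. A search for the best disclosure must look beyond the ancestors of $x$ and $y$.

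\section{Model}\label{sec:model}

\subsection{Setup}

\paragraph{The world.}
A \emph{model} is a directed acyclic graph (DAG). In a model $M$, we write $C_M(a)$ for the parents of $a$ and $a\Rightarrow_M b$ if a directed path of positive length leads from $a$ to $b$. A \emph{collider} is a triple $a\to b\leftarrow c$ with $a$ and $c$ not adjacent. The true model $M_t$ has variable set $\Omega_t$ of size $n$, and the subscript $t$ refers to it. The set $\An(a,b,\dots)$ consists of the listed variables and their true ancestors. Variables $a,b$ are \emph{correlated} if $\An(a)\cap\An(b)\ne\emptyset$, and \emph{comparable} if $a\in\An(b)$ or $b\in\An(a)$.

\paragraph{Consistency.}
The conditional independences in the data are exactly the d-separations of $M_t$. A model on $\Omega\subseteq\Omega_t$ is \emph{consistent} if its d-separations are exactly the conditional independences among the variables of $\Omega$. The consistent models form the set $\cM(\Omega)$, and $\Omega$ is \emph{feasible} if this set is nonempty. Two variables are \emph{adjacent in $\Omega$} if no subset of its other variables makes them conditionally independent. A link is \emph{compelled} if all consistent models give it the same direction, and \emph{reversible} otherwise.

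\paragraph{The sender's problem.}
Fix distinct $x,y\in\Omega_t$. We consider only the sophisticated receiver of BS, since their Proposition~1 settles the na\"ive case.

\begin{definition}[Persuasive disclosures]
A set $\Omega$ containing $x$ and $y$ is \emph{persuasive} if it is feasible and $x\Rightarrow_M y$ for all $M\in\cM(\Omega)$. A persuasive set is \emph{irreducible} if it has no persuasive proper subset, and \emph{optimal} if no persuasive set has fewer variables.
\end{definition}

The sender discloses an optimal set if there is one and may propose any consistent model on it. Optimal sets are irreducible. A \emph{proxy}, or mediator, in a model $M$ is a variable $v$ with $x\Rightarrow_M v\Rightarrow_M y$. The sender's claim is \emph{true} if $x\Rightarrow_t y$ and \emph{false} otherwise.

\subsection{Simple and rich worlds}

We keep three notions from BS. The true model is \emph{simple} if the two parents in each of its colliders are uncorrelated. It is \emph{rich} if $\cM(\Omega_t)=\{M_t\}$. An \emph{obvious cause} is a proper true ancestor $z$ of $y$ that is uncorrelated with $x$. If one exists and $x,y$ are correlated, then $\{x,y,z\}$ is persuasive, because its only consistent model is $x\to y\leftarrow z$ (BS, Proposition~2).

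\section{Optimal disclosure}\label{sec:optimal}

\subsection{Arbitrary worlds}

Our first result makes no assumption on the true model.

\begin{theorem}\label{thm:shape}
Every irreducible disclosure has a consistent model in which $y$ is the only sink and which is of one of the following types.
\begin{description}[nosep]
\item[Type 1.] There is no proxy, and there is a collider $x\to y\leftarrow z$.
\item[Type 2.] There is no proxy, and there are links $w\to x\to y$, where $w\to x$ is compelled and $w$ is not adjacent to $y$.
\item[Type 3.] There is exactly one proxy $v$, and there are links $c\to x\to v\to y$ and $c\to y$, where $c$ is not adjacent to $v$.
\end{description}
If the model is of type 2, or if $x$ and $y$ are not adjacent in it, then the claim is true.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

However long the true mechanism is, the sender can tell a story with at most one intermediate variable. Figure~\ref{fig:example}(a) shows that one may be needed. The last sentence of the theorem implies that an optimal deception always draws a direct link from $x$ to $y$.

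Having no proxy is a stronger property than adjacency. If we add the link $x\to y$ to Figure~\ref{fig:example}(a), all four variables are still needed. Now $x$ and $y$ are adjacent, yet every consistent model has a proxy.

\subsection{Simple worlds}

In a simple world we can say which variables to disclose. The building blocks are certain subsets of parent sets.

\begin{definition}[Steps and gates]
A \emph{step} is a true link $e=(c\to_t d)$ with no variable $u$ such that $c\Rightarrow_t u\Rightarrow_t d$. Its \emph{tail} is $c$, its \emph{head} is $d$, and its \emph{gate} is $B_e\equiv C_t(d)\cap\An(c)$.
\end{definition}

\begin{definition}[Short and balanced disclosures]\label{def:balanced}
A disclosure is \emph{short} if it equals $B\cup\{x,y\}\cup E$, where $B$ is empty or a gate and $|E|\le2$. It is \emph{balanced} if it equals $S\cup\{x,y,z\}$ for some $z\notin\{x,y\}$ such that
\begin{enumerate}[nosep]
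\item $x\notin\An(y,z)$, $y\notin\An(x,z)$, and $z\notin\An(x)$;
\item $S\subseteq\An(x,z)\setminus\{x,z\}$;
\item $x$ and $z$ are not adjacent in the disclosure, while every other pair of its variables that includes $x$, $y$ or $z$ is adjacent.
\end{enumerate}
\end{definition}

There are $O(n^4)$ short disclosures. There may be exponentially many balanced ones, of which the disclosure in Figure~\ref{fig:example}(b) is a small instance.

\begin{theorem}\label{thm:simple}
Suppose $M_t$ is simple.
\begin{enumerate}[nosep]
\item Every optimal disclosure has a consistent model with no proxy.
\item Every optimal disclosure is short or balanced. If the claim is true, it is short.
\item A polynomial-time algorithm, given $(M_t,x,y)$, returns an optimal disclosure or reports that persuasion is impossible.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:simple}.
\end{proof}

Part~1 implies Theorem~2 of BS for the sophisticated receiver. The algorithm tests all short disclosures and finds a smallest balanced one with $O(n^4)$ minimum cuts.

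For true claims there is a more explicit answer. The \emph{stem} is the set of variables in $\An(x)$ that are comparable with all of $\An(x)$. It always contains $x$. A true child $m$ of $x$ is \emph{suitable} if $m\in\An(y)$ and $C_t(q)\not\subseteq C_t(m)$ for every $q$ in the stem.

\begin{proposition}\label{prop:true}
Suppose $M_t$ is simple, the claim is true, and there is no obvious cause. Persuasion is possible if and only if $x$ has a suitable child. In that case an optimal disclosure has $\beta+2$ or $\beta+3$ variables, where $\beta$ is the least number of parents of a suitable child.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:true}.
\end{proof}

\begin{example}[A true mediator may have to be disclosed]
Let two sources $u,w$ be parents of both $x$ and $m$, and add the links $x\to m\to y$ and $x\to y$. This world is simple. The only suitable child of $x$ is $y$, and the only persuasive set consists of all five variables. The sender thus discloses the true mediator $m$. The model without proxies in Theorem~\ref{thm:simple} presents $m$ as a common cause of $x$ and $y$.
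\end{example}

\section{The difficulty of persuasion}\label{sec:hard}

Theorem~\ref{thm:shape} keeps the persuasive part of a story small. The rest of the story must still fit the data, and in a general world this is hard to arrange. In the next result the input is $(M_t,x,y)$.

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}[nosep]
\item Deciding whether a persuasive disclosure exists is NP-complete, even when $x$ and $y$ are sinks of $M_t$.
\item Fix $\varepsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a persuasive disclosure at most $n^{1-\varepsilon}$ times as large as an optimal one, even when $M_t$ is rich and $x\to_t y$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

In the worlds of part~2, disclosing everything is persuasive and is within a factor $n$ of the optimum. The exponent is therefore best possible.

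Both parts rest on one idea. To keep two variables adjacent, the sender must withhold a whole path between them. That path confounds all its disclosed children, and a consistent model exists only if their other causes are nested. Choosing such a path amounts to satisfying a Boolean formula.

\section{Discussion}\label{sec:discussion}

\paragraph{Disclosure costs.}
Theorem~\ref{thm:shape} concerns irreducible sets, so it applies to any cost that strictly increases with set inclusion. Theorem~\ref{thm:simple} measures cost by the number of variables, as BS do.

\paragraph{Receivers with a prior model.}
Suppose a sophisticated receiver starts out aware of $x$ and $y$ only and believes $y\to x$, as allowed in Section~6 of BS. Any persuasive disclosure refutes that belief, so all our results carry over. We do not treat receivers who already know other variables.

\paragraph{Limits.}
Like BS, we assume that conditional independence is observed exactly. Theorem~\ref{thm:hard} is a worst-case statement, and classes of worlds larger than the simple ones may well be tractable.

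\section{Conclusion}

An optimal causal story needs at most one mediator in any world and none in a simple world. Simplicity thus has only a small effect on the shape of the story. Its effect on computation is much larger, since it turns an NP-hard search into a series of minimum cuts.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Graph terminology and known results}

The \emph{latent projection} $L(\Omega)$ joins the pairs that are adjacent in $\Omega$. The link is $a\to b$ if $a\Rightarrow_t b$, and $a\leftrightarrow b$ if $a,b$ are incomparable. We write $a\sim b$ for adjacency and $a\sto b$ for a link with an arrowhead at $b$. A collider is again a triple $a\sto b\sfrom c$ with $a\not\sim c$. A \emph{collider path} is a path on which both links at every interior vertex point into that vertex; single links count. It is \emph{minimal} if no proper subsequence with the same endpoints is a collider path. The \emph{family} of a variable consists of it and its true parents. The \emph{moral graph} of $\An(a,b)$ makes the family of each member of $\An(a,b)$ a clique.

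We use four known results.

\begin{fact}[\citealp{RS,LDLL}]\label{f:proj}
The projection $L(\Omega)$ is a maximal ancestral graph (MAG). Its m-separations are the conditional independences within $\Omega$, and its ancestor relation is the true one. The following are equivalent:
\begin{enumerate}[nosep,label=(\roman*)]
\item $a\sim b$ in $\Omega$;
\item $a$ and $b$ are dependent given $(\Omega\cap\An(a,b))\setminus\{a,b\}$;
\item the moral graph of $\An(a,b)$ has an $a$--$b$ path with no interior vertex in $\Omega$.
\end{enumerate}
\end{fact}

Adjacency therefore survives when $\Omega$ shrinks, and it depends only on $\Omega\cap\An(a,b)$. Adjacent variables are correlated. By the definition of m-separation, $a$ and $b$ are dependent given $\Omega\setminus\{a,b\}$ exactly when a collider path joins them in $L(\Omega)$.

\begin{fact}[\citealp{ZZL,VP}]\label{f:equiv}
Two MAGs on the same vertices have the same separations if and only if they have the same minimal collider paths. They then have the same adjacencies and colliders. For two DAGs this last condition is also sufficient.
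\end{fact}

In particular, a feasible set whose projection has a collider $x\sto y\sfrom z$ is persuasive.

\begin{fact}[\citealp{ZS}, Proposition~2]\label{f:loyal}
Every MAG without undirected links is equivalent to one that keeps its directed links and whose bidirected links occur in all equivalent MAGs. Hence, as BS observe, a feasible $\Omega$ has a consistent model that preserves every true ancestral relation within $\Omega$.
\end{fact}

\begin{fact}[\citealp{Meek,AMP}]\label{f:cpdag}
Let $\Omega$ be feasible.
\begin{enumerate}[nosep,label=(\alph*)]
\item The reversible links form chordal components. No compelled link lies inside a component, and all members of a component have the same compelled parents. The consistent models are obtained by orienting each component without cycles or colliders. Any connected chordal graph has such an orientation, along an ordering that starts with a prescribed clique in a prescribed order.
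\item If $a\to b$ is compelled, one of the following is present: a collider $a\to b\leftarrow z$; a compelled link $w\to a$ with $w\not\sim b$; compelled links $a\to w\to b$; or a collider $w\to b\leftarrow w'$ with reversible links joining $a$ to $w$ and $w'$.
\end{enumerate}
\end{fact}

The next lemma tracks what happens when variables are added or removed.

\begin{lemma}\label{lem:tools}
Let $\Omega'\subseteq\Omega$. Call a link of $L(\Omega')$ \emph{new} if its ends are not adjacent in $\Omega$.
\begin{enumerate}[nosep,label=(\alph*)]
\item Suppose $\Omega'=\Omega\setminus\{a\}$ is feasible and contains no true descendant of $a$. If every $b\not\sim a$ is independent of $a$ given $\Omega\setminus\{a,b\}$, then $\Omega$ is feasible.
\item If $\Omega$ is feasible and $L(\Omega')$ has no new bidirected link, then $\Omega'$ is feasible.
\item If the link between $a$ and $b$ is new, then $L(\Omega)$ has a collider path inside $\An(a,b)$ from $a$ to a member of $\Omega\setminus\Omega'$.
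\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a model in $\cM(\Omega')$ and attach $a$ as a sink whose parents are its neighbors in $L(\Omega)$. Both in this DAG and in $L(\Omega)$, all links at $a$ point into $a$, and only neighbors of $a$ are joined to it by collider paths. So in both graphs the minimal collider paths containing $a$ are the links at $a$ and the triples $b\sto a\sfrom b'$ with $b\not\sim b'$. The remaining minimal collider paths are those of $L(\Omega')$. Fact~\ref{f:equiv} applies.

(b) Take the model $D\in\cM(\Omega)$ given by Fact~\ref{f:loyal}. Its own projection on $\Omega'$ has the same separations and adjacencies as $L(\Omega')$. The ends of a directed link of $L(\Omega')$ are joined by a directed path in $D$, and the ends of a bidirected link are adjacent in $D$. So the projection of $D$ has only directed links, and it is a consistent model.

(c) By Fact~\ref{f:proj}, some $a$--$b$ path in $L(\Omega)$ is active given $(\Omega'\cap\An(a,b))\setminus\{a,b\}$. Such a path lies in $\An(a,b)$. It is not a collider path, or it would stay active with $\Omega$ in place of $\Omega'$. Its first non-collider vertex lies outside $\Omega'$, and we stop the path there.
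\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

By Fact~\ref{f:equiv}, two equivalent DAGs stay equivalent if we delete the same variable from both, or attach a sink with the same parents to both. Let $\Omega$ be irreducible. Steps 1 and 3 follow BS.

\emph{Step 1: $y$ is the only sink of every $D\in\cM(\Omega)$.}
Suppose $v\ne y$ is a sink. Then $v\ne x$, and $D-v$ is consistent on $\Omega\setminus\{v\}$. Any consistent model on that set extends to one on $\Omega$ by attaching $v$ as a sink, so it has a directed path from $x$ to $y$. This contradicts irreducibility. By Fact~\ref{f:loyal}, it also follows that
\begin{equation}\label{eq:ysink}
y\text{ has no proper true descendant in }\Omega.
\end{equation}

\emph{Step 2: models without proxies.}
Choose $D\in\cM(\Omega)$ with the fewest proxies. If it has none, then $x\to_D y$, and this link is compelled because $\Omega$ is persuasive. The last two configurations in Fact~\ref{f:cpdag}(b) give a proxy in every consistent model. So one of the first two occurs, and $D$ is of type 1 or 2. Assume from now on that every consistent model has a proxy.

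\emph{Step 3: deleting the last proxy.}
Let $v$ be the last proxy in a topological order of $D$. By Step~1 its only child is $y$. Put $Y\equiv(C_D(v)\cup C_D(y))\setminus\{v\}$. The projection of $D$ on $\Omega\setminus\{v\}$ is the DAG $H$ obtained from $D-\{v,y\}$ by attaching $y$ as a sink with parents $Y$. Thus $H\in\cM(\Omega\setminus\{v\})$. Every $H'\in\cM(\Omega\setminus\{v\})$ has a \emph{lift} in $\cM(\Omega)$: delete $y$, then attach $v$ and $y$ with the parents they have in $D$.

By irreducibility, some such $H'$ has $x\not\Rightarrow_{H'}y$. In its lift $x$ reaches $y$, so $H'-y$ has a directed path, possibly of length zero, from $x$ to $Y$. Let $u$ be the first member of $Y$ on it. Necessarily $y\to_{H'}u$. If $u$ had a predecessor $u'$ on the path, then $u'\to u\leftarrow y$ would be a collider of $H'$, although $y$ is a sink of $H$. So $u=x$, and $x\to_H y$ is a reversible link.

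\emph{Step 4: moving $x$ to the end.}
Let $T$ be the component of $x$ and $y$ for $\Omega\setminus\{v\}$, as in Fact~\ref{f:cpdag}(a). The set $Y\cap T$ is a clique, since two nonadjacent members would form a collider at $y$ in $H$. The set $Y\setminus T$ consists of the compelled parents of $y$, which are also those of $x$. Order $T$ starting with $y$, then $(Y\cap T)\setminus\{x\}$, then $x$. Let $M$ be the lift of a consistent model that follows this order. Then $C_M(x)=Y\setminus\{x\}$.

By Step~1, every variable outside $Y\cup\{v,y\}$ has a directed path in $M$ to $Y$. So all variables other than $x,v,y$ are ancestors of $x$ in $M$. Hence $v$ is the only proxy and $x\to_M v$. We have $C_M(v)\subseteq C_M(x)\cup\{x\}$. If equality held, reversing $x\to v$ would preserve consistency \citep{Chickering} and leave no proxy. So some $c\in C_M(x)$ is not a parent of $v$. As $c\in Y$, it is a parent of $y$. Thus $M$ is of type~3.

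\emph{Step 5: truth.}
In type 2, Fact~\ref{f:loyal} gives $x\notin\An(w)$, so $w\sto x$ in $L(\Omega)$. The triple $(w,x,y)$ is not a collider, so $x\to y$ in $L(\Omega)$ and the claim is true. In type 3, the triple $(c,x,v)$ is not a collider, so
\begin{equation}\label{eq:type3}
x\to a\text{ in }L(\Omega)\text{ for some }a\in\{c,v\}.
\end{equation}
If $x\not\sim y$, the model is of type 3. The triple $(x,a,y)$ is not a collider either, so $a\to y$ in $L(\Omega)$ and the claim is true. \qed

\paragraph{A polynomial test.}
Given $\Omega$, compute $L(\Omega)$ by Fact~\ref{f:proj}. Look for a DAG with the same adjacencies and colliders \citep{DT}, and check that it is equivalent to $L(\Omega)$ \citep{ARS}. By Fact~\ref{f:equiv}, this decides feasibility. Then compute the compelled links \citep{Meek}. Accept a feasible $\Omega$ if $x\to y$ is compelled, or if there is a collider $c\to y\leftarrow v$ such that $x$ is adjacent to $c$ and $v$ and $(c,x,v)$ is not a collider. All these operations take polynomial time. The test accepts only persuasive sets, and by Theorem~\ref{thm:shape} it accepts every irreducible set.

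\subsection{Proofs of Theorem~\ref{thm:simple} and Proposition~\ref{prop:true}}\label{app:simple}

Throughout this subsection $M_t$ is simple. The argument is organized as follows.
\begin{enumerate}[nosep]
\item Section~\ref{app:routes} expresses adjacency through steps and gates.
\item Section~\ref{app:noproxy} excludes type 3.
\item Sections~\ref{app:true} and~\ref{app:false} describe optimal disclosures for true and false claims.
\item Section~\ref{app:cut} finds a smallest balanced disclosure, and Section~\ref{app:end} concludes.
\end{enumerate}

\subsubsection{Routes}\label{app:routes}

The first lemma is due to BS. We include a proof for completeness.

\begin{lemma}\label{lem:order}
(a) Two correlated members of $\An(u)$ are comparable. (b) If $a\to_t b$ and $a\Rightarrow_t r\Rightarrow_t b$, then $a\to_t r$.
\end{lemma}
\begin{proof}
(a) Suppose $a,b\in\An(u)$ are correlated and incomparable. Let $c$ be their first common descendant in a topological order. It has parents $d,d'$ with $a\in\An(d)$ and $b\in\An(d')$. These are correlated, so by simplicity they are equal or adjacent. One of them is then an earlier common descendant, a contradiction.

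(b) By (a), the variables between $a$ and $b$ are totally ordered. The last one before $b$ is a parent of $b$ correlated with $a$. By simplicity it is a child of $a$. Repeat with this variable in place of $b$.
\end{proof}

By (a), \emph{the ends of a bidirected link have no common descendant}. Also, for $a\in\An(b)$ there is a unique directed path of steps from $a$ to $b$, which we call the \emph{line}. A \emph{route} between $a$ and $b$ is a path of steps inside $\An(a,b)$, each traversed in either direction. For comparable $a,b$ these steps form a tree, so the line is the only route.

For incomparable $a,b$, a \emph{summit} is a common ancestor with no proper descendant that is a common ancestor. Distinct summits are uncorrelated by (a). Inside $\An(a,b)$ a summit has two outgoing steps, one toward $a$ and one toward $b$. The variables $a,b$ have none, and all others have one. The proper ancestors of a summit are attached to the remaining variables only through that summit. Hence \emph{a route alternately runs backward to a summit and forward from it, and it uses both outgoing steps of each summit it visits}.

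A set $S$ \emph{closes} a step $e$ if $B_e\subseteq S$. This requires the tail of $e$ to be in $S$. A route between $a$ and $b$ is \emph{$S$-open} if $S\setminus\{a,b\}$ closes none of its steps. We often use that if $a\notin\An(b)$, then no gate on such a route contains $a$.

\begin{lemma}[Adjacency]\label{lem:route}
Two members of $\Omega$ are adjacent in $\Omega$ if and only if an $\Omega$-open route joins them.
\end{lemma}
\begin{proof}
Call them $a,b$. By Lemma~\ref{lem:order}(b), a gate lies in the families of both the tail and the head of its step. Given an open route, choose from each gate a variable outside $\Omega\setminus\{a,b\}$, and list these choices between $a$ and $b$. Consecutive entries share a family, so Fact~\ref{f:proj}(iii) holds.

Conversely, take a path as in Fact~\ref{f:proj}(iii). Consecutive vertices $p,p'$ lie in the family of some $u\in\An(a,b)$. By Lemma~\ref{lem:order}(b), all gates on the line from $p$ to $u$ contain $p$, and likewise for $p'$. These lines join into a walk from $a$ to $b$, which contains an open route.
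\end{proof}

\subsubsection{Ruling out proxies}\label{app:noproxy}

Suppose the claim is true and there is no obvious cause. By Lemma~\ref{lem:order}(a), $\An(y)$ then consists of $\An(x)$ and the line from $x$ to $y$. So each variable after $x$ on this line has just one incoming step, and the gate of that step is its whole parent set.

\begin{lemma}\label{lem:types}
Suppose there is no obvious cause and $\Omega$ is irreducible. The model in Theorem~\ref{thm:shape} is of type 2 if the claim is true. If the claim is false, it is of type 1, and every true descendant of $x$ that is adjacent to $y$ is adjacent to $x$.
\end{lemma}
\begin{proof}
\emph{True claim.} In type 1 put $\{a,b\}=\{x,z\}$, and in type 3 put $\{a,b\}=\{c,v\}$. These are nonadjacent neighbors of $y$. By \eqref{eq:ysink} and \eqref{eq:type3}, $\An(a,b)$ contains $x$ but not $y$. Let $m$ be its last member on the line from $x$ to $y$. An open route from $a$ or $b$ to $y$ can leave $\An(a,b)$ only from $m$. Take one such route for each of $a,b$. Their parts up to $m$ contain an open route from $a$ to $b$, a contradiction.

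\emph{False claim.} Let $x\Rightarrow_t a$ and $a\sim y$. Then $a$ and $y$ are incomparable, and an open route from $a$ to $y$ first runs backward to a summit $\rho$. This summit is not an obvious cause, so it is correlated with $x$. Both lie in $\An(a)$, so they are comparable. Since $x\notin\An(y)$, we get $\rho\Rightarrow_t x$. The route thus contains the line from $x$ to $a$, and $\Omega$ closes no step on that line. In particular $a\sim x$.

Suppose the model is of type 3. Each $a\in\{c,v\}$ is joined to $x$ by a route on which $\Omega\setminus\{a\}$ closes no step. We have just shown this if $x\Rightarrow_t a$, and otherwise it follows from $a\sim x$. By \eqref{eq:type3} both routes lie in $\An(c,v)$. So $c\sim v$, a contradiction. Type 2 is excluded by Theorem~\ref{thm:shape}.
\end{proof}

\subsubsection{True claims}\label{app:true}

\begin{lemma}\label{lem:true}
Suppose the claim is true and there is no obvious cause.
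\begin{enumerate}[nosep,label=(\alph*)]
\item Every irreducible $\Omega$ contains $C_t(m)$, $y$, and at least one further variable, for some suitable $m$.
\item For every suitable $m$ there is a persuasive set with at most $|C_t(m)|+3$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}(a), the stem is the line from some variable $b$ to $x$, and the rest of $\An(x)$ consists of the proper ancestors of $b$.

(a) By Lemma~\ref{lem:types} there is a compelled link $w\to x$ with $w\not\sim y$. Recall that $x\notin\An(w)$. Take an open route $\pi$ from $w$ to $x$. The set $\Omega\setminus\{w\}$ closes none of its steps. Since $w\not\sim y$, some step on the line from $x$ to $y$ has its gate inside $\Omega\setminus\{w,y\}$. Let $m$ be its head, so that the gate is $C_t(m)$. Since $x\sim y$, this gate contains $x$. It remains to show that $m$ is suitable.

Suppose $C_t(q)\subseteq C_t(m)$ for some $q$ in the stem. Let $J$ be the set of variables on the line from $q$ to $x$. By Lemma~\ref{lem:order}(b), the parents outside $J$ of any member of $J$ are exactly $C_t(q)$. So $\Omega\setminus\{w\}$ closes every step with tail outside $J$ and head in $J$. Hence either $w\in J$, or $\pi$ uses a step with tail in $J$ and head outside $J$. Such a head is not in $\An(x)$, so it is in $\An(w)$. In both cases $J$ meets $\An(w)$.

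The true subgraph on $J$ is connected and, by simplicity, has no collider. Its skeleton is therefore chordal. Reorient it without cycles or colliders so that $x$ comes first. Shortest paths from $x$ within $J$ are then directed away from $x$. All members of $J$ have the same outside parents, so the resulting graph $M'$ on $\Omega_t$ is acyclic and has the colliders of $M_t$. Thus $M'$ fits the data and $x\Rightarrow_{M'}w$. Applying Fact~\ref{f:loyal} with $M'$ as the true model gives a member of $\cM(\Omega)$ in which $x\Rightarrow w$. But $w\to x$ is compelled, a contradiction.

(b) Put $B\equiv C_t(m)$. Choose $w\in C_t(b)\setminus B$ with the most children in the stem. As $w$ is not in the stem, some $u\in\An(x)$ is incomparable with $w$, and hence uncorrelated with it. This $u$ is not in the stem either. Let $\Omega\equiv B\cup\{y,w,u\}$. Since $\Omega\subseteq\An(y)$, its projection has no bidirected link, so $\Omega$ is feasible.

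We apply Lemma~\ref{lem:route} three times. First, $w\not\sim y$, because the line from $w$ to $y$ passes the gate $B$. Second, $x\sim y$, because on the line from $x$ to $y$ the gates up to $m$ contain $x$ and later steps have undisclosed tails.

Third, $w\sim x$. The gates on the line from $w$ to $b$ contain $w$. Each later gate on the way to $x$ is $C_t(q)$ for some $q$ in the stem, so it contains a variable $p\notin B$. If $p\ne u$, then $p\notin\Omega\setminus\{w\}$. If $p=u$, then $u\in C_t(b)\setminus B$ by Lemma~\ref{lem:order}(b). The children of $u$ and of $w$ in the stem are initial segments of it, so our choice of $w$ gives $w\in C_t(q)$. In both cases $\Omega\setminus\{w\}$ does not close the step.

No consistent model has $x\to w$, since $u$ is dependent on $x$ but independent of $w$. So $w\to x$ is compelled. As $(w,x,y)$ is not a collider of $L(\Omega)$, the link $x\to y$ is compelled too.
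\end{proof}

Proposition~\ref{prop:true} follows. So does the fact that, under its hypotheses, every optimal disclosure is short. By (a) it contains $y$ and a gate $C_t(m)\ni x$, and by (b) it has at most two more variables.

\subsubsection{False claims}\label{app:false}

\begin{lemma}\label{lem:balanced}
Every balanced disclosure is persuasive.
\end{lemma}
\begin{proof}
By Fact~\ref{f:proj}, $x$ and $z$ are independent given $S$. Suppose $s\leftrightarrow s'$ in $L(S)$. These variables have no common descendant, so we may take $s\notin\An(z)$ and $s'\notin\An(x)$. Then $z\leftrightarrow s\leftrightarrow s'\leftrightarrow x$ is active given $S$, a contradiction. So $L(S)$ is a DAG. Adding $x$, $z$ and $y$ in turn preserves feasibility by Lemma~\ref{lem:tools}(a). Finally, $x\sto y\sfrom z$ is a collider.
\end{proof}

\begin{lemma}\label{lem:false}
If the claim is false and there is no obvious cause, every irreducible $\Omega$ is short or balanced.
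\end{lemma}
\begin{proof}
By Lemma~\ref{lem:types} there is a model $M$ of type 1, and $x\leftrightarrow y$ in $L(\Omega)$. Let $Y$ be the set of neighbors of $y$. Since $y$ is a sink of $M$, every variable joined to $y$ by a collider path in $L(\Omega)$ belongs to $Y$.

\emph{Step 1: $y$ is adjacent to everything.}
Take any $z\in Y\setminus\{x\}$ with $z\not\sim x$. By Lemma~\ref{lem:types}, $x\notin\An(z)$. We show that $\Omega'\equiv(Y\cap\An(x,z))\cup\{y\}$ is persuasive.

The set $C_M(x)$ separates $x$ from $z$, and by Fact~\ref{f:proj} so does $C_M(x)\cap\An(x,z)$. Each member $s$ of the latter set gives a collider path $s\sto x\leftrightarrow y$, so $s\in\Omega'$. Thus $x\sto y\sfrom z$ is still a collider in $L(\Omega')$.

Suppose $L(\Omega')$ has a new link $a\leftrightarrow b$. Then $a,b\in Y$, and one of them, say $a$, is outside $\An(y)$. Lemma~\ref{lem:tools}(c) gives a collider path inside $\An(a,b)$ from $a$ to some $u\in\Omega\setminus\Omega'$. It points into $a$, since $a\notin\An(b)$. Extending it by $a\leftrightarrow y$ shows that $u\in Y$. But then $u\in\Omega'$, a contradiction. By Lemma~\ref{lem:tools}(b), $\Omega'$ is feasible.

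Irreducibility gives $\Omega=\Omega'$. So $y$ is adjacent to all other members of $\Omega$, and
\begin{equation}\label{eq:anc}
\Omega\setminus\{y\}\subseteq\An(x,z)\quad\text{for every }z\in\Omega\setminus\{x\}\text{ with }z\not\sim x.
\end{equation}

\emph{Step 2: some such $z$ lies in $\An(x)$.}
The line from $z$ to $x$ has a gate $B\subseteq\Omega\setminus\{x,z\}$. The projection on $B\cup\{x,y,z\}$ keeps the collider at $y$. Its bidirected links all meet $y$, so none is new. This set is therefore persuasive and equals $\Omega$, which is short.

\emph{Step 3: no such $z$ lies in $\An(x)$.}
By \eqref{eq:anc} and acyclicity, $z$ is unique. Put $S\equiv\Omega\setminus\{x,y,z\}$ and $L'\equiv L(\Omega\setminus\{y\})$. All of $S$ is adjacent to $x$, and all links of $L'$ at $x$ or $z$ point into these variables. No collider path of $L'$ joins $x$ and $z$, since they are independent given $S$.

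Let $S_0$ be the set of variables in $S$ joined to $z$ by a collider path of $L'$, and put $\Omega_0\equiv S_0\cup\{x,y,z\}$. By Lemma~\ref{lem:tools}(c), $L(\Omega_0)$ has no new link at $z$. So any new link lies within $S_0$, and the collider at $y$ remains. If all of $S_0$ is adjacent to $z$, then $\Omega_0$ is balanced. By Lemma~\ref{lem:balanced} it equals $\Omega$, and we are done.

Suppose instead that some member of $S_0$ is not adjacent to $z$. If $z\leftrightarrow v$ in $L'$, then $v\in\An(x)$, and $v$ has no other bidirected link in $L'$. Indeed, $v\leftrightarrow s$ would force $s\notin\An(x)$ and give the collider path $z\leftrightarrow v\leftrightarrow s\leftrightarrow x$. So $S_0$ consists of the neighbors of $z$ and the parents in $L'$ of such variables $v$. By our supposition there is a collider $z\leftrightarrow v\leftarrow s'$, which compels $z\to v$.

Every other neighbor $s$ of $z$ in $L'$ is then adjacent to $v$, since a collider $s\sto z\leftrightarrow v$ would compel $v\to z$. The link between $s$ and $v$ is not bidirected, so they are comparable. The neighbors of $z$ in $L'$ that descend from $v$, including $v$ itself, lie outside $\An(z)$ and thus in $\An(x)$. They are totally ordered, and we let $c$ be the last. Then $S_0\subseteq\An(c)$, so $L(\Omega_0)$ has no bidirected link within $S_0$. By Lemma~\ref{lem:tools}(b), $\Omega_0$ is persuasive, and hence $S=S_0$.

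Since $z\leftrightarrow c$, some route from $z$ to $c$ has no step closed by $S$. Since $z\not\sim x$, the line from $c$ to $x$ has a gate $B\subseteq S$. Every $s\in S$ is adjacent to $x$, and its line to $x$ passes this gate, so $s\in B$. Thus $S=B$ and $\Omega$ is short.
\end{proof}

\subsubsection{Finding a smallest balanced disclosure}\label{app:cut}

Fix $z$ satisfying condition~1 of Definition~\ref{def:balanced}. We consider sets $S\subseteq\An(x,z)\setminus\{x,z\}$ and write $\Omega_S\equiv S\cup\{x,y,z\}$. We first guess a small amount of information, called a plan. Given the plan, $S$ is assembled from gates.

\paragraph{Plans.}
If $z\Rightarrow_t y$, let $e_0$ be the first step on the line from $z$ to $y$. Apart from $e_0$, the sets $\Omega_S$ and $S$ close the same steps inside $\An(x,y,z)$. Let $O$ be either empty or, if $e_0$ exists, a one-element subset of $B_{e_0}\setminus\{z\}$. It records a variable that will be withheld. A route is \emph{permitted} if it avoids $e_0$, or one of its endpoints is in $B_{e_0}$, or $O\ne\emptyset$. If $S\cap O=\emptyset$, every permitted $S$-open route between members of $\Omega_S$ is $\Omega_S$-open.

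A \emph{plan} consists of $z$, $O$, and permitted routes $\tau_x$ from $x$ to $y$ and $\tau_z$ from $z$ to $y$, each of which is a line or visits exactly one summit. There are $O(n^4)$ plans.

\paragraph{Selections.}
Each summit $r$ of $x$ and $z$ has two \emph{arms}, its lines to $x$ and to $z$. Let $f_r^x$ and $f_r^z$ be their first steps, and put $R_r\equiv B_{f_r^x}\cap B_{f_r^z}$. Let $E_x$ and $E_z$ be the sets of steps on arms toward $x$ and toward $z$. These two sets are disjoint.

A step $e$ on an arm of $r$ \emph{seals} $r$ if $R_r\subseteq B_e$ and $R_r$ equals $B_{f_r^x}$ or $B_{f_r^z}$. By Lemma~\ref{lem:order}(b), $B_e\cap\An(r)$ can only shrink as $e$ moves away from $r$. So the steps that seal $r$ form an initial segment of each arm.

Given a plan, a step $e\in E_x\cup E_z$ is \emph{usable} if
\begin{itemize}[nosep]
\item $B_e\cap O=\emptyset$;
\item $\tau_x$ and $\tau_z$ are $B_e$-open;
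\item each $s\in B_e$ is joined to each of $x,y,z$ by a permitted $B_e$-open route.
\end{itemize}
This can be checked by graph search. A \emph{selection} is a set $F$ of usable steps that satisfies the following at every summit $r$ of $x$ and $z$:
\begin{itemize}[nosep]
\item each arm contains at most one step of $F$, and at least one arm contains one;
\item if both arms do, then both steps seal $r$. We then call $r$ \emph{doubly covered}.
\end{itemize}
Put $S(F)\equiv\bigcup_{e\in F}B_e$.

\begin{lemma}\label{lem:complete}
If $\Omega_S$ is balanced, then $S(F)\subseteq S$ for some plan and some selection $F$.
\end{lemma}
\begin{proof}
Call a walk of steps inside $\An(x,z)$ \emph{free} if $S$ closes none of them. By Lemma~\ref{lem:route}, no free walk joins $x$ and $z$. By the same lemma, free walks join each $s\in S\setminus\An(z)$ to $z$, and each $s\in S\setminus\An(x)$ to $x$.

If $e_0$ exists and $B_{e_0}\not\subseteq\Omega_S$, let $O$ consist of one variable of $B_{e_0}\setminus\Omega_S$. Otherwise let $O=\emptyset$. Then every $\Omega_S$-open route is permitted.

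To find $\tau_x$, take an $\Omega_S$-open route from $x$ to $y$. Among the summits of $x,y$ that it visits, let $\rho$ be the last whose line to $x$ is free. The first summit has this property, so $\rho$ exists. After $\rho$ the route runs forward to a variable $u$, where it ends or turns. If it ran toward $x$, the next summit would also have a free line to $x$. So it runs toward $y$, and $u\in\An(y)\setminus\An(x)$.

Suppose $u\in\An(z)$. Then $u\ne y$, so the route runs back from $u$ to a summit $\rho'$ and takes its step toward $x$. The line from $\rho'$ to $x$ is not free. Let $s\ne\rho'$ be the tail of its first closed step. Then $s\in\An(x)\setminus\An(y)$, so $s$ and $u$ are incomparable. They are correlated, so $s\notin\An(z)$ by Lemma~\ref{lem:order}(a). We obtain a free walk from $x$ through $\rho,u,\rho',s$ to $z$, which is impossible.

Hence $u\notin\An(x,z)$, and no step on the line from $u$ to $y$ has its tail in $\Omega_S$. The route with the single summit $\rho$ is therefore $\Omega_S$-open, and we take it as $\tau_x$. If $z\Rightarrow_t y$, let $\tau_z$ be the line. Otherwise exchange $x$ and $z$ in this argument.

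Let $F$ contain the last closed step of every arm that has one. Its steps are usable, because their gates lie in $S$. Arms on the same side coincide after they meet, so each arm contains at most one step of $F$. The two arms of a summit cannot both be free.

Suppose both arms of $r$ contain steps of $F$, say $e$ and $e'$. Then $S$ closes one of $f_r^x,f_r^z$. Otherwise the first closed steps on the two arms would have tails $s\notin\An(z)$ and $s'\notin\An(x)$, giving a free walk from $z$ through $s,r,s'$ to $x$. Let $f\in\{f_r^x,f_r^z\}$ be closed. Every member of $S\cap\An(r)$ is adjacent to $x$ and $z$, so it lies in $B_e$ and $B_{e'}$. Hence
\[
S\cap\An(r)\subseteq B_e\cap B_{e'}\cap\An(r)\subseteq R_r\subseteq B_f\subseteq S\cap\An(r).
\]
All these sets are equal, so $e$ and $e'$ seal $r$.
\end{proof}

\begin{lemma}\label{lem:sound}
For every plan and every selection $F$, the disclosure $\Omega_{S(F)}$ is balanced, and
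\begin{equation}\label{eq:size}
|S(F)|=\sum_{e\in F}|B_e|-\sum_{r\text{ doubly covered}}|R_r|.
\end{equation}
\end{lemma}
\begin{proof}
Write $S=S(F)$, and let $c_e$ denote the tail of $e$.

\emph{Overlaps.} If a usable step $e$ seals $r$, then $B_e\cap\An(r)=R_r$. Indeed, any $s$ in this intersection has $B_e$-open lines to $x$ and $z$. One of them passes a gate equal to $R_r\subseteq B_e$, so $s\in R_r$.

Suppose distinct $e,e'\in F$ have tails with a common ancestor $a$. They are not on the same side, for then the tails would be comparable and one arm would contain both steps. So $a\in\An(r)$ for a summit $r$ of $x$ and $z$. By Lemma~\ref{lem:order}(a), $r$ is comparable with both tails. A tail of a step on an arm is never a proper ancestor of a summit, so $e$ and $e'$ lie on the arms of $r$. Thus they doubly cover $r$, and both gates meet $\An(r)$ exactly in $R_r$. This proves \eqref{eq:size}, and also
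\begin{equation}\label{eq:local}
S\cap\An(c_e)=B_e\quad\text{for all }e\in F.
\end{equation}
A step closed by $S$ has its tail in some $B_e$ with $e\in F$. By \eqref{eq:local}, that gate alone closes it. In particular $\tau_x$ and $\tau_z$ are $S$-open, so $y$ is adjacent to $x$ and $z$.

\emph{Separation.} Suppose an $S$-open route joins $x$ and $z$. It uses no step of $F$. It visits no doubly covered summit, because such a summit has a closed outgoing step. Color a vertex of the route that lies in $\An(x)$ red if its line to $x$ avoids $F$, and blue otherwise. Color a vertex that lies in $\An(z)$ blue if its line to $z$ avoids $F$, and red otherwise. The two rules agree at the summits on the route, and no step of the route changes the color. But $x$ is red and $z$ is blue. So $x\not\sim z$.

\emph{Remaining adjacencies.} Let $e\in F$, $s\in B_e$ and $a\in\{x,y,z\}$. Take a permitted $B_e$-open route $\pi$ from $s$ to $a$. We show that it is $S$-open. If not, some step of $\pi$, with tail $u$, is closed by $B_{e'}\setminus\{s\}$ for some $e'\in F\setminus\{e\}$. Then $u\in\An(c_{e'})$, while $u\notin\An(c_e)$ by \eqref{eq:local}.

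If $s\Rightarrow_t a$, then $\pi$ is the only route and $s\in\An(u)$. So $s\in B_{e'}$ by \eqref{eq:local}, which contradicts the usability of $e'$.

Otherwise $s$ and $a$ are incomparable, and $\pi$ visits a summit $\rho\in\An(u)$ of $s$ and $a$. This $\rho$ is a common ancestor of $c_e$ and $c_{e'}$. So $\rho\in\An(r)$ for some $r$ doubly covered by $e$ and $e'$. By Lemma~\ref{lem:order}(a), $r$ is comparable with $u$ and with $s$. As $u\notin\An(c_e)$, we have $r\Rightarrow_t u$ and $u\in\An(a)$. As $s\notin\An(a)$, we then have $r\Rightarrow_t s$. So $r$ is a common ancestor of $s$ and $a$, which forces $r=\rho$. The two steps of $\pi$ at $r$ lead toward $c_e$ and $c_{e'}$, so they are $f_r^x$ and $f_r^z$. One of them has gate $R_r\subseteq B_e\setminus\{s\}$. This contradicts the choice of $\pi$.
\end{proof}

\begin{lemma}\label{lem:cut}
Given a plan, one minimum cut finds a selection that minimizes $|S(F)|$ or shows that no selection exists.
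\end{lemma}
\begin{proof}
For $e\in E_x\cup E_z$, let $e^+$ be the next step on its arms. Let $\xi_e\in\{0,1\}$ indicate that $F$ contains $e$ or a later step on these arms. Read $\xi_{e^+}$ as $0$ if there is no next step. Then $\xi_e-\xi_{e^+}$ indicates that $e\in F$. Selections correspond exactly to the binary solutions of
\begin{align*}
\xi_e&\ge\xi_{e^+} &&\text{for all $e$, with equality if $e$ is not usable},\\
\xi_{f_r^x}+\xi_{f_r^z}&\ge1 &&\text{for all summits $r$},\\
\xi_e+\xi_{f_r^z}&\le1 &&\text{if $e\in E_x$ is on an arm of $r$ and does not seal $r$},\\
\xi_e+\xi_{f_r^x}&\le1 &&\text{if $e\in E_z$ is on an arm of $r$ and does not seal $r$}.
\end{align*}
The last two lines use that the sealing steps form initial segments. By \eqref{eq:size}, the objective is
\[
\sum_e|B_e|\,(\xi_e-\xi_{e^+})-\sum_r|R_r|\,(\xi_{f_r^x}+\xi_{f_r^z}-1).
\]
Now use $1-\xi_e$ as the variable for each $e\in E_z$. Every constraint then fixes a variable or says that one variable is at most another, and the objective stays affine. This is a minimum-weight closure problem, which reduces to one minimum cut \citep{Picard}.
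\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:simple}}\label{app:end}

Let $\Omega$ be optimal, so that $x$ and $y$ are correlated. If there is an obvious cause, then $|\Omega|\le3$. In that case $\Omega$ is short, and type 3 is impossible because it needs four variables. If there is none, Lemma~\ref{lem:types} gives part~1, and Lemmas~\ref{lem:true} and~\ref{lem:false} give part~2.

For part~3, apply the test of Appendix~\ref{app:shape} to every short disclosure and keep those that pass. For every plan that has a selection, also keep the disclosure produced by Lemma~\ref{lem:cut}. All the sets kept are persuasive, by the test and by Lemmas~\ref{lem:balanced} and~\ref{lem:sound}. If an optimal set is short, it passes the test. If it is balanced, Lemma~\ref{lem:complete} shows that some plan yields a set that is no larger. So a smallest kept set is optimal, and if none is kept, persuasion is impossible. \qed

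\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Both parts reduce from 3-SAT. Let $\phi$ be a formula with $m$ clauses and ordered Boolean variables. The DAG $G_\phi$ has the following vertices.
\begin{itemize}[nosep]
\item A source $\ell$ for each literal. These form the set $\Lambda$.
\item A source $h$ and \emph{layers} $U_1,\dots,U_m$, where $U_j$ has one vertex for each literal of clause $j$. With $U_0=\{h\}$, each member of $U_j$ has parent set $U_{j-1}$.
\item For each $u\in U_1\cup\dots\cup U_m$, a vertex $b_u$ with parents $\{u\}\cup\Lambda_u$. Here $\Lambda_u\subseteq\Lambda$ contains the literal of $u$ and both literals of every earlier Boolean variable.
\item A vertex $g$ with parents $Q\cup\{h\}$, where $Q$ consists of $\Lambda$ and all the $b_u$.
\end{itemize}
The sets $\Lambda_u$ and $\Lambda_{u'}$ are nested unless $u$ and $u'$ carry opposite literals.

\begin{lemma}\label{lem:gadget}
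Suppose $M_t$ contains $G_\phi$, and any further parents of its vertices are new sources with a single child.
\begin{enumerate}[nosep,label=(\alph*)]
\item If a feasible set contains $Q$ and omits a member of every layer, then $\phi$ is satisfiable.
\item Suppose some assignment satisfies the literals of $u_1\in U_1,\dots,u_m\in U_m$. Then the set $W$ of all vertices of $G_\phi$ other than $h,u_1,\dots,u_m$ is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{f:proj}, any two disclosed variables that have parents on one undisclosed directed path are adjacent.

(a) Let $u_j\in U_j$ be omitted for each $j$. Then $b_{u_i}\leftrightarrow b_{u_j}$ for $i\ne j$. Suppose $u_i$ and $u_j$ carry opposite literals $\ell$ and $\bar\ell$. Then $\ell$ is uncorrelated with $b_{u_j}$, and $\bar\ell$ is uncorrelated with $b_{u_i}$. So $\ell\to b_{u_i}\leftrightarrow b_{u_j}\leftarrow\bar\ell$ consists of two colliders, and no DAG has both. Hence the literals of $u_1,\dots,u_m$ can all be made true.

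(b) Build $W$ one variable at a time. Start with $\Lambda$. Add the disclosed members of the layers, layer by layer. Add $b_{u_1},\dots,b_{u_m}$ in increasing order of the nested sets $\Lambda_{u_j}$. Then add the other $b_u$, and finally $g$. No variable is added after one of its descendants. When added, each variable either has all its parents in $G_\phi$ already present, or is adjacent to all earlier variables except literals that are isolated in the current projection. Lemma~\ref{lem:tools}(a) applies in both cases. Undisclosed sources with one child do not affect the separations among the other variables.
\end{proof}

\begin{proof}[Proof of part 1]
An irreducible set is a certificate that the test of Appendix~\ref{app:shape} checks, so the problem is in NP. For hardness, put $R\equiv Q\cup\{g\}$ and add three variables to $G_\phi$:
\[
C_t(x)=R\cup U_m,\qquad C_t(z)=R,\qquad C_t(y)=R\cup\{h,z\}.
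\]

Suppose $\phi$ is satisfiable. Take $W$ from Lemma~\ref{lem:gadget}(b) and add $x$, $z$, $y$ in this order. Both $x$ and $y$ have a parent on the undisclosed path $h\to u_1\to\dots\to u_m$, and each is adjacent to all earlier variables. All parents of $z$ are present. By Lemma~\ref{lem:tools}(a) the resulting set is feasible. It has the collider $x\leftrightarrow y\leftarrow z$, so it is persuasive.

Conversely, let $\Omega$ be irreducible. Since $x$ is a true sink, Theorem~\ref{thm:shape} and \eqref{eq:type3} leave only type~1. So $x\sim y$, and some $w\in\Omega$ is adjacent to $y$ but not to $x$.

We claim that $R\subseteq\Omega$. Suppose $r\in R$ is omitted. It is a common parent of $x$ and $z$, so $w\ne z$. Take a path from $w$ to $y$ as in Fact~\ref{f:proj}(iii). It meets $R\cup\{h\}$ before it meets $\{y,z\}$, and up to that point it lies in the moral graph of $G_\phi$. The set $R\cup\{h\}$ is the family of $g$, so we can continue from there to $r$ and then to $x$. This gives $w\sim x$, a contradiction.

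Since $x\sim y$, a moral path joins $y$ to $x$ with no disclosed interior vertex. It avoids $R$, so it must pass through $h$ and then through every layer. By Lemma~\ref{lem:gadget}(a), $\phi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\sigma>6$ be the number of vertices of $G_\phi$ plus five, and put $N\equiv\sigma^{\lceil2/\varepsilon\rceil}$. Add to $G_\phi$ a set $T$ of $N$ sources and variables $k,p,x,z,y$. With $R\equiv Q\cup\{g,k,p\}$, their parents are
\begin{gather*}
C_t(k)=T\cup\{g\},\qquad C_t(p)=T\cup Q\cup U_m,\\
C_t(x)=C_t(z)=R,\qquad C_t(y)=R\cup\{x,z\}.
\end{gather*}
Finally, give each of the variables so far, except $x,y,z$, two \emph{auxiliary} parents. These are new sources with no other child. Then $n\le6N$, which is polynomial in the size of $\phi$.

This world is rich. Every link into a variable with auxiliary parents belongs to a collider. A link from $r\in R$ to $x$, $y$ or $z$ cannot be reversed, since that would create a collider with an auxiliary parent of $r$. The remaining links form the collider $x\to y\leftarrow z$.

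\emph{If $\phi$ is satisfiable, some persuasive set has at most $\sigma$ variables.}
Take $W$ and add $k,p,x,z,y$ in this order. The variable $k$ is independent of the rest of $W$ given $g$. The variable $p$ is adjacent to all earlier variables: to $Q$ directly, to $k$ through $T$, and to the others through the undisclosed path. All parents of $x,z,y$ are present. So Lemma~\ref{lem:tools}(a) applies each time, and the set is persuasive because of the collider $x\to y\leftarrow z$.

\emph{If some persuasive set has fewer than $N$ variables, $\phi$ is satisfiable.}
Take an irreducible subset $\Omega$. Type~3 is excluded by \eqref{eq:type3}, since the only proper true descendant of $x$ is $y$. In the relevant moral graphs, $x,y,z$ are joined to all of $R$ and to no other vertex outside $\{x,y,z\}$. So $x$ and $y$ have the same neighbors in $\Omega\setminus\{x,y,z\}$. Also $z\sim y$ if $z$ is disclosed. This excludes type~2, and type~1 requires $z\in\Omega$ with $z\not\sim x$. Hence $R\subseteq\Omega$.

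Some member of $T$ is omitted, so $k\leftrightarrow p$. Any literal $\ell$ is separated from $k$ by $g$, so the collider $k\leftrightarrow p\leftarrow\ell$ compels $k\to p$. Then $g\to k\leftrightarrow p$ cannot be a collider, which means that $g\sim p$. Take a shortest path from $g$ to $p$ as in Fact~\ref{f:proj}(iii). It avoids auxiliary variables, because the moral neighbors of each form a clique. It also avoids $Q$, and $k\notin\An(g,p)$. So it leaves $g$ through $h$ and passes through every layer. By Lemma~\ref{lem:gadget}(a), $\phi$ is satisfiable.

Since $N^\varepsilon\ge\sigma^2$, we have $n^{1-\varepsilon}\sigma\le6N/\sigma<N$. An algorithm with ratio $n^{1-\varepsilon}$ would thus return fewer than $N$ variables exactly when $\phi$ is satisfiable.
\end{proof}

\end{document}
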